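\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\fpt}{\mathrm{FPT}}
\newcommand{\wone}{\mathrm{W[1]}}
\newcommand{\cwone}{\mathrm{\#W[1]}}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tri}{tri}

\title{On the optimality of OBDDs among data structures with the same
operations, assuming that Clique is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic model checkers store sets of states in ordered binary decision
diagrams (OBDDs), and many alternatives have been proposed to limit their
growth. Under a complexity assumption, each alternative is known to be large
on some models. We ask whether a data structure with the same efficient
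operations can be superpolynomially smaller than OBDDs on even one family of
sets. We place no restriction on its syntax. We require polynomial-time
algorithms for Cartesian products of explicit sets, for conjunction with
order-preserving renaming, and for emptiness.

Assume that $k$-Clique is hard for circuits of any fixed polynomial size. If
the structure also supports complement and one $\forall\exists$ test, as OBDDs
do, we prove that it translates into OBDDs in polynomial time. If it supports
counting, it translates into weighted automata. With the basic operations
alone, it needs size $2^{\Omega(n)}$, in every variable order, for the legal
initial states of a simple ring of $n$ processes. When conjunction takes time
polynomial in the product of the sizes of any number of operands, the
assumption $\fpt\neq\wone$ suffices. The translation into OBDDs fails for some
structure if $\fpt=\wone$.
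\end{abstract}

\section{Introduction}

Symbolic Model Checking \cite{BCM} verifies a system by computing with sets of
states. The sets are usually stored as OBDDs \cite{Bry86}, which can be
combined and tested in polynomial time but often become very large. Forty
years of work have produced many alternatives \cite{Weg,Zoo}, with the aim of
making more sets small while keeping the operations efficient.

Ferrara, Liberatore and Schaerf \cite{FLS} asked whether the growth should be
blamed on the variable order, on the type of diagram, or on the problem
itself. Under a complexity assumption, they proved that every representation
with an efficient membership test is superpolynomially large on the legal
initial states of some models. This settles the worst case. It does not say
whether a given set with a huge OBDD would be small in a better data
structure. Nor can their method apply to a set that has a small circuit, and
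the familiar causes of large OBDDs, such as shifters and multipliers, all have
small circuits.

In this paper we study the question for each set separately. We describe a
data structure only by what it can do in polynomial time. We call it
\emph{symbolic} if it can build the Cartesian product of explicitly listed
sets, conjoin two sets after an order-preserving renaming of their variables,
and test emptiness. Assuming that $k$-Clique is hard, we prove three results.

First, if a symbolic data structure also supports complement and a
$\forall\exists$ test along the variable order, then it can be translated in
polynomial time into OBDDs with the same order. OBDDs have all these
operations. They are therefore optimal in this class, up to a polynomial, on
every set. Second, if a symbolic data structure supports counting, then it can
be translated into weighted automata over the rationals, also known as tensor
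trains, which are optimal in their class in the same sense. Third, with no
further operation, every lower bound obtained from a triangular submatrix
still applies, up to a polynomial. This gives the bound $2^{\Omega(n)}$ for a
system with $3n$ state variables. The size bounds extend to structures whose
variables are arranged in a tree.

In general we use a nonuniform form of the hardness of Clique. For structures
whose conjunction has multiplicative cost, as in Bryant's algorithm, the
standard assumption $\fpt\neq\wone$ is enough. An assumption of this kind is
necessary. The first result is false if $\fpt=\wone$. For multiplicative
structures, the second is equivalent to $\fpt\neq\cwone$ and the third is
equivalent to $\fpt\neq\wone$.

The proofs rest on one observation. A diagram that is far smaller than these
bounds allow can force two distant groups of variables to encode the same
vertex of a graph, at a cost much lower than the number of vertices. A few
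copies of it, conjoined with one Cartesian product, then solve $k$-Clique in a
time whose exponent does not depend on $k$.

The results concern operations that are polynomial in the worst case. They do
not cover circuit-like structures such as RBCs and BEDs, whose emptiness test
is intractable, or free BDDs, whose variable order depends on the assignment.

\section{Preliminaries}

\subsection{Model Checking}

We use the setting of \cite{FLS}. A \emph{transition system} $(V,I,\varrho)$
consists of Boolean variables $V$, a formula $I$ over $V$ for the initial
states, and a formula $\varrho$ over $V$ and a primed copy $V'$ for the
transitions. The \emph{synchronous composition} $M_1\|\dots\|M_k$ takes the
union of the variables and the conjunctions of the initial and of the
transition formulae. The only temporal operator we need is $F$: a computation
satisfies $F\psi$ if one of its states satisfies $\psi$. A \emph{legal initial
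state} for a model $M$ and a formula $\varphi$ is an initial state from which
some computation of $M$ satisfies $\varphi$.

Once the $n$ state variables are ordered, a set of states is a function
$f:\{0,1\}^n\to\{0,1\}$. From now on variables are identified by their
position in the order.

\subsection{Symbolic Data Structures}

A \emph{representation} is a decidable set of strings, called \emph{diagrams}.
A diagram $d$ denotes a function $f_d:\{0,1\}^n\to\{0,1\}$, where $n\geq1$ can
be computed from $d$ in polynomial time and $|d|\geq\max(2,n)$. Diagrams need
not be graphs, and need not be canonical.

\begin{definition}
A \emph{symbolic data structure} is a representation with polynomial-time
algorithms for the following operations.
\begin{description}
\item[Product:] given explicit lists $R_j\subseteq\{0,1\}^{n_j}$ for
$j=1,\dots,m$, with each $n_j$ in unary, build a diagram for
$R_1\times\dots\times R_m$.
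\item[Composition:] given diagrams $d_1,d_2$, a number $n$ in unary, and
strictly increasing maps from the variables of $d_1$ and of $d_2$ into
$\{1,\dots,n\}$, build a diagram on $n$ variables for the conjunction of the
two renamed functions.
\item[Emptiness:] given $d$, decide whether $f_d$ is identically $0$.
\end{description}
It is \emph{multiplicative} if any number of diagrams $d_1,\dots,d_t$ can be
composed in time polynomial in $n\,|d_1|\cdots|d_t|$.
\end{definition}

The first operation says that components which do not interact cause no state
explosion. The second is synchronous composition in a common variable order.
Composing $d$ with the list $\{a\}$ and testing emptiness evaluates $f_d(a)$.
A structure may also \emph{support}, in polynomial time, some of the following
operations.
\begin{description}
\item[Complement:] build a diagram for $\neg f_d$.
\item[Counting:] compute the number of assignments satisfying $f_d$.
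\item[Totality:] given $d$ and $0\leq i\leq n$, decide whether
$\forall x_1\dots x_i\,\exists x_{i+1}\dots x_n\,f_d$.
\end{description}

The \emph{matrix of $f$ at cut $i$} has a row for each $a\in\{0,1\}^i$, a
column for each $b\in\{0,1\}^{n-i}$, and entries $f(a,b)$. In a submatrix,
rows and columns may be reordered. We use three measures, each maximized over
all cuts:
\begin{itemize}
\item $\wid(f)$ is the number of distinct rows;
\item $\rk(f)$ is the rank over $\mathbb Q$;
\item $\tri(f)$ is the largest order of a triangular submatrix with ones on
the diagonal.
\end{itemize}
Clearly $\tri(f)\leq\rk(f)\leq\wid(f)$.

Our OBDDs test every variable on every path, which changes their size by a
factor of at most $n+1$. The smallest OBDD for $f$ has one node at level $i$
for each distinct row at cut $i$ \cite{Weg}. OBDDs are a multiplicative
symbolic data structure and support all three optional operations. A product
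is a chain of tries, and a composition is a product automaton. Totality holds
if and only if every reachable node at level $i$ can reach the accepting sink.

A \emph{weighted automaton} for $f$ over a field is a list of matrices
$Q_i^0,Q_i^1$ such that $f(x)$ is the $1\times1$ product
$Q_1^{x_1}\cdots Q_n^{x_n}$. Over $\mathbb Q$ or a fixed prime field these are
also a multiplicative symbolic data structure. They include OBDDs. Composition
inserts identity matrices for the unused variables and takes Kronecker
products. Emptiness is decided by selecting, level by level, a basis among the
vectors $Q_1^{x_1}\cdots Q_i^{x_i}$. Over $\mathbb Q$ they support counting,
since the count is $\prod_i(Q_i^0+Q_i^1)$.

\subsection{Parameterized Complexity}

We refer to \cite{FG} for the following facts. The equality $\fpt=\wone$ holds
if and only if the existence of a $k$-clique in a graph with $N$ vertices can
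be decided in time $g(k)N^{O(1)}$ for some computable $g$. The equality
$\fpt=\cwone$ is the same statement for counting $k$-cliques. The Exponential
Time Hypothesis implies $\fpt\neq\wone$, which implies $\fpt\neq\cwone$.

Our bounds for a structure $D$ use the following assumption.

\begin{assumption}\label{as}
At least one of the following holds:
\begin{enumerate}
\item[(a)] $D$ is multiplicative and $\fpt\neq\wone$;
\item[(b)] for every $c$ there is a $k$ such that, for all sufficiently large
$N$, no Boolean circuit of size $N^c$ decides whether a graph with $N$
vertices has a $k$-clique.
\end{enumerate}
\end{assumption}

The \emph{counting version} of the assumption has $\cwone$ in (a), and
circuits that count $k$-cliques in (b). It is implied by
Assumption~\ref{as}.

\section{Results}

In Section~\ref{links} we give the reduction from Clique on which all our
bounds depend. Under Assumption~\ref{as}, we then prove:
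\begin{enumerate}
\item that width, rank or triangular submatrices, according to the operations
supported, bound the size of every diagram (Section~\ref{size});
\item that every symbolic data structure grows exponentially on a simple model
(Section~\ref{ring});
\item that the same bounds hold when the order is replaced by a tree
(Section~\ref{trees}).
\end{enumerate}
In Section~\ref{nec} we show that the hardness of Clique is necessary.
Throughout, constants may depend on the data structure, but not on the
diagram, the set or the variable order.

\subsection{From Small Diagrams to Cliques}\label{links}

\begin{definition}
A \emph{link of order $N$} consists of a diagram $d$, a division of its
variables into three consecutive intervals $X,Y,Z$, assignments
$a_1,\dots,a_N$ to $X$, and assignments $b_1,\dots,b_N$ to $Y$. Its matrix $A$
has $A(u,v)=1$ if $f_d(a_u,b_v,z)=1$ for all assignments $z$ to $Z$, and
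$A(u,v)=0$ otherwise. It is
\begin{itemize}
\item a \emph{plain link} if $Z$ is empty and $A$ is the identity;
\item a \emph{counting link} if $Z$ is empty and $A$ is nonsingular over
$\mathbb Q$;
\item a \emph{universal link} if $A$ is the identity.
\end{itemize}
\end{definition}

In the next two lemmas we fix a symbolic data structure and one of the three
kinds of link. For counting links the structure must support counting. For
universal links it must support complement and totality.

\begin{lemma}\label{wire}
There are a constant $c_0$, a computable function $e$, and an algorithm with
the following property. Given $k\geq2$, a link with diagram $d$ and order
$N\geq|d|^{e(k)}$, and a graph on $\{1,\dots,N\}$, it decides in time
$N^{c_0}$ whether the graph has a $k$-clique. For counting links it computes
the number of $k$-cliques.
\end{lemma}

\begin{proof}
For each ordered pair $i\neq j$ in $\{1,\dots,k\}$ take a fresh copy
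$X_{ij},Y_{ij},Z_{ij}$ of the variables of $d$. Order the copies as follows:
\begin{enumerate}
\item for each $i$, a \emph{vertex block} made of the $X_{ij}$ with $j\neq i$;
\item for each $i<j$, an \emph{edge block} made of $Y_{ij}$ and $Y_{ji}$;
\item all the $Z_{ij}$.
\end{enumerate}
The variables of each copy appear in their original order. Hence fewer than
$k^2$ compositions build a diagram $W$ for
\[
\bigwedge_{i\neq j}f_d(X_{ij},Y_{ij},Z_{ij}).
\]
Each composition is polynomial and $|d|\geq2$, so this takes time at most
$|d|^{e(k)}$ for a computable $e$. We take $e(k)$ large enough that also
$k^2|d|\leq|d|^{e(k)}$. Then $|W|$, the number of its variables, and $k^2$ are
all at most $N$. From here on, no exponent depends on $k$.

\emph{Plain and universal links.} Build the product $P$ of the following
lists: $\{(a_u,\dots,a_u):1\leq u\leq N\}$ on each vertex block,
$\{(b_v,b_w):v\text{ and }w\text{ are adjacent}\}$ on each edge block, and
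$\{0,1\}$ on each remaining variable. The total length of the lists is
$N^{O(1)}$. Compose $W$ with $P$.

An assignment to the blocks that is allowed by $P$ selects a vertex $u_i$ for
each $i$, and adjacent vertices $v_{ij},v_{ji}$ for each $i<j$. It satisfies
$W$ for all values of the $Z_{ij}$ if and only if $A(u_i,v_{ij})=1$ for all
$i\neq j$, that is, $v_{ij}=u_i$. Such an assignment therefore exists if and
only if there is a $k$-clique. For a plain link, this is decided by the
emptiness test on $W\wedge P$. For a universal link, it holds if and only if
$\neg(W\wedge P)$ fails the totality test at the cut after the edge blocks.

\emph{Counting links.} Compute $A$ by evaluating $f_d$. Since $A$ is
nonsingular, the $a_u$ are distinct and so are the $b_v$. Let $G$ be the
adjacency matrix of the graph and $p$ a prime not dividing $\det A$. Let
\[
H=A^{-1}G\,(A^{-1})^{\mathsf T}\pmod p ,
\]
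with entries in $\{0,\dots,p-1\}$. Append $\lceil\log_2p\rceil$ new variables
to each edge block, and give the block the list
$\{(b_v,b_w,s):0\leq s<H(v,w)\}$, with $s$ in binary. The vertex blocks keep
their lists. Build the product and compose it with $W$, whose map skips the
new variables. The number of satisfying assignments is
\[
\sum_{u_1,\dots,u_k}\ \prod_{i<j}\ \sum_{v,w}A(u_i,v)H(v,w)A(u_j,w)
\ \equiv\ \sum_{u_1,\dots,u_k}\ \prod_{i<j}G(u_i,u_j)\pmod p .
\]
The right-hand side is $k!$ times the number of $k$-cliques, and is at most
$N^k\leq2^{N^2}$. Since $0<|\det A|\leq N!\leq2^{N^2}$, at most $N^2$ primes
divide $\det A$. Among the first $2N^2+1$ primes, all of which are $O(N^3)$,
we can thus use at least $N^2+1$. Their product exceeds $2^{N^2}$, and Chinese
remaindering gives the exact number in time $N^{O(1)}$.
\end{proof}

\begin{lemma}\label{nolink}
Under Assumption~\ref{as}, or its counting version in the case of counting
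links, there is a constant $C$ such that every link with diagram $d$ has order
at most $|d|^C$.
\end{lemma}

\begin{proof}
Suppose that for every $C$ some link has order greater than $|d|^C$. We show
that both (a) and (b) fail.

Fix any $k\geq2$. There are links of order $N\geq|d|^{e(k)}$ with $N$
arbitrarily large. Hardwiring such a link into the algorithm of
Lemma~\ref{wire} gives a circuit of size $O(N^{2c_0})$ that detects, or
counts, the $k$-cliques of graphs with $N$ vertices. This holds for infinitely
many $N$, and $c_0$ does not depend on $k$. So (b) fails.

Now let the structure be multiplicative, with composition time at most
$(n|d_1|\cdots|d_t|)^c$. We are given $k$ and a graph with $N_1$ vertices.
Enumerate diagrams and their truth tables until a link of order
$N_0\geq|d|^{3c\,e(k)}$ is found. The search terminates and depends only on
$k$. Let $t$ be the least positive integer with $N_0^t\geq N_1$. Add isolated
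vertices to the graph until it has $N=N_0^t\leq N_0N_1$ vertices.

Compose $t$ disjoint copies of $d$ in the order
$X_1\dots X_t\,Y_1\dots Y_t\,Z_1\dots Z_t$, and call the result $d'$. The time
taken, and hence $|d'|$, is at most
\[
(t\,|d|\,|d|^t)^c\leq|d|^{3ct}\leq N^{1/e(k)} .
\]
With all $t$-tuples of the $a_u$ and of the $b_v$, the diagram $d'$ is a link
of order $N$. Its matrix is the Kronecker power $A^{\otimes t}$, so it is of
the same kind as before. Lemma~\ref{wire} now solves the instance in time
$(N_0N_1)^{c_0}$. Since $N_0$ is a computable function of $k$, we obtain
$\fpt=\wone$, or $\fpt=\cwone$ for counting links. So (a) fails.
\end{proof}

\subsection{The Size of Symbolic Data Structures}\label{size}

We begin with the optimality of OBDDs.

\begin{theorem}\label{obdd}
Let $D$ be a symbolic data structure that supports complement and totality.
Under Assumption~\ref{as}, there is a constant $C$ such that
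$\wid(f_d)\leq|d|^C$ for every diagram $d$. Moreover, an OBDD for $f_d$ in the
same variable order can be computed from $d$ in polynomial time.
\end{theorem}

\begin{proof}
Fix a cut $i$ and write $f_d(x,z)$, where $x$ has $i$ variables. Let $y$ be a
copy of $x$, placed between $x$ and $z$. A constant number of complements and
compositions builds a diagram of length $|d|^{O(1)}$ for
\[
h(x,y,z)=\neg\bigl(f_d(x,z)\wedge\neg f_d(y,z)\bigr)\wedge
\neg\bigl(\neg f_d(x,z)\wedge f_d(y,z)\bigr).
\]
The rows of $a$ and $b$ at the cut are equal if and only if $h(a,b,z)=1$ for
all $z$. Choose one assignment $a_u$ for each distinct row and let $b_u=a_u$.
This is a universal link whose order is the number of distinct rows. The bound
follows from Lemma~\ref{nolink}.

To compare the rows of $a$ and $b$ in polynomial time, compose $\neg h$ with
the product $\{a\}\times\{b\}\times\{0,1\}\times\dots\times\{0,1\}$ and test
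emptiness. Now build the OBDD level by level, keeping one prefix for each
node. Extend each kept prefix by $0$ and by $1$, and merge the extensions that
have equal rows. No level has more than $|d|^C$ nodes.
\end{proof}

Totality cannot be replaced by counting in this theorem. Let the \emph{index
function} consist of $\ell$ data bits followed by a binary address, and return
the addressed bit, or $0$ if there is none. Its width is at least $2^\ell$.
Yet it is a sum of $\ell$ products of literals, so it has a weighted automaton
of dimension $\ell$. The next theorem shows that, for structures with
counting, weighted automata already achieve every superpolynomial gain.

\begin{theorem}\label{count}
Let $D$ be a symbolic data structure that supports counting. Under the
counting version of Assumption~\ref{as}, there is a constant $C$ such that
$\rk(f_d)\leq|d|^C$ for every diagram $d$. Moreover, a weighted automaton over
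$\mathbb Q$ for $f_d$ in the same variable order can be computed from $d$ in
polynomial time.
\end{theorem}

\begin{proof}
A matrix of rank $N$ has a nonsingular submatrix of order $N$, which makes $d$
a counting link. The bound follows from Lemma~\ref{nolink}.

For the translation we may suppose that $f_d$ is not identically $0$. Let
$r_a$ be the row of the prefix $a$. We compute sets $P_i$ of prefixes whose
rows are a basis of the row space at cut $i$. The set $P_0$ contains the empty
prefix. For a bit $\beta$, the row $r_{a\beta}$ is the restriction of $r_a$ to
the columns that start with $\beta$. Restriction is linear, so the rows
$r_{a\beta}$ with $a\in P_i$ span the row space at cut $i+1$.

The inner product of two rows $r_a,r_b$ is the number of assignments
satisfying $f_d(x,z)\wedge f_d(y,z)\wedge(x=a)\wedge(y=b)$. It can be computed
in polynomial time. Rational vectors satisfy the same linear relations as the
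rows of their Gram matrix. Gaussian elimination on the Gram matrix of the
$r_{a\beta}$ therefore gives $P_{i+1}$ and matrices $Q_{i+1}^\beta$ with
\[
r_{a\beta}=\sum_{b\in P_{i+1}}Q_{i+1}^\beta(a,b)\,r_b\qquad(a\in P_i).
\]
The Gram matrix has order at most $2|d|^C$ and integer entries at most $2^n$,
so this takes polynomial time. Finally, $P_n$ consists of one satisfying
assignment, whose row is the scalar $1$. Hence
$f_d(x)=Q_1^{x_1}\cdots Q_n^{x_n}$.
\end{proof}

We now consider structures that have only the three basic operations.

\begin{theorem}\label{empty}
Let $D$ be a symbolic data structure. Under Assumption~\ref{as}, there is a
constant $C$ such that $\tri(f_d)\leq|d|^C$ for every diagram $d$.
\end{theorem}

\begin{proof}
Let $a_1,\dots,a_N$ and $b_1,\dots,b_N$ be rows and columns at some cut, with
$f_d(a_u,b_u)=1$ and $f_d(a_u,b_v)=0$ for $u>v$. One composition builds
$f_d(x,y)\wedge f_d(x',y')$ in the order $x,x',y,y'$. Consider its value on
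the row $(a_u,a_{N+1-u})$ and the column $(b_v,b_{N+1-v})$. The first conjunct
is false if $u>v$, the second is false if $u<v$, and both are true if $u=v$.
This is a plain link of order $N$, and Lemma~\ref{nolink} applies.
\end{proof}

This theorem cannot be turned into a translation into one best symbolic data
structure, for the following reason.

\begin{theorem}\label{nobest}
Under Assumption~\ref{as}, a symbolic data structure cannot represent, with
polynomial overhead and in the same order, both all weighted automata over
$\mathbb F_2$ and all weighted automata over $\mathbb F_3$.
\end{theorem}

\begin{proof}
We use the construction of \cite{BBR}. Let $x$ and $y$ have $\ell$ bits each,
with $x$ before $y$, and let $w$ be their Hamming distance. For $p\in\{2,3\}$
let $q_p$ be the least power of $p$ greater than $\sqrt\ell$, and let
$f_p(x,y)=1$ if and only if $q_p$ divides $w$. By Lucas' theorem and
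Vandermonde's identity,
\[
f_p(x,y)\equiv\binom{w+q_p-1}{q_p-1}
=\sum_{j<q_p}\binom{q_p-1}{j}\binom wj\pmod p .
\]
Here $\binom wj$ is the $j$th elementary symmetric polynomial in the values
$x_i+y_i-2x_iy_i$. So $f_p$ is a multilinear polynomial over $\mathbb F_p$ of
degree $O(\sqrt\ell)$. With one dimension for each monomial, it has a weighted
automaton of size $2^{O(\sqrt\ell\log\ell)}$.

Since $q_2q_3>\ell$, the conjunction $f_2\wedge f_3$ is the function $x=y$,
which has an identity matrix of order $2^\ell$. A structure as in the
statement would represent it in length $2^{O(\sqrt\ell\log\ell)}$. This
contradicts Theorem~\ref{empty}.
\end{proof}

\subsection{The Size of the Set of Legal Initial States}\label{ring}

Theorems~\ref{obdd}--\ref{empty} hold for every diagram, however it was
obtained. A model checker may compute images, reorder variables or preprocess
the model at any cost, and the bounds still apply to each set it stores. We
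give an example in which the set has a circuit of size $O(n^2)$.

Let $n\geq4$ be even, with indices taken modulo $n$. The process $M_i$ has the
initial formula \emph{true} and the transition formula
\[
(x_i'\leftrightarrow x_i)\wedge(y_i'\leftrightarrow y_{i+1})\wedge
(z_i'\leftrightarrow z_{i+1}).
\]
Let $M=M_0\|\dots\|M_{n-1}$ and
$\varphi=F\bigl(z_0\wedge\bigwedge_i(x_i\leftrightarrow y_i)\bigr)$.

\begin{theorem}\label{exp}
Let $D$ be a symbolic data structure. Under Assumption~\ref{as}, every diagram
for the legal initial states of $M$ and $\varphi$, in every order of the $3n$
variables, has length $2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
Each step rotates $y$ and $z$ by one place. A state is thus legal if and only
if, for some $t$, we have $z_t=1$ and $x_i=y_{i+t}$ for all $i$.

Cut the order after the shortest prefix that contains $n/2$ of the $x_i$ or
$n/2$ of the $y_j$. At least $n^2/4$ pairs $(x_i,y_j)$ are separated by this
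cut. Hence for some $t$ there are $m\geq n/4$ separated pairs of the form
$(x_i,y_{i+t})$. Set $z_t$ to $1$, and set to $0$ all other variables outside
these $m$ pairs. The state is now legal if and only if the two variables of
each pair agree. This gives an identity submatrix of order $2^m$. By
Theorem~\ref{empty}, the diagram has length at least $2^{n/(4C)}$.
\end{proof}

Other OBDD lower bounds transfer in the same way. For instance, Bryant's
argument \cite{Bry91} restricts the middle bit of $n$-bit multiplication, in
any order, to the carry of the sum of two $\Omega(n)$-bit numbers on opposite
sides of a cut. The matrix of the carry is triangular. Under
Assumption~\ref{as}, the middle bit therefore has size $2^{\Omega(n)}$ in
every symbolic data structure.

\subsection{Trees of Variables}\label{trees}

Several data structures replace the variable order by a \emph{vtree}, a rooted
binary tree whose leaves are the variables. We define a \emph{tree-shaped
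symbolic data structure} by the following changes.
\begin{itemize}
\item Every diagram has a vtree, computable from it in polynomial time.
\item Composition receives a vtree $T$ for the result and injective maps into
its leaves. The vtree of each operand must be what remains of $T$ after
deleting the leaves outside its image and contracting the resulting chains.
\item Product receives a vtree $T$. The lists must be on consecutive intervals
of the leaves, read from left to right after a given set of swaps of sibling
subtrees.
\item A cut is a node of the vtree. The variables below it index the rows, and
are the universally quantified ones in the totality test.
\end{itemize}

\begin{theorem}\label{tree}
The bounds on $\wid$, $\rk$ and $\tri$ in Theorems~\ref{obdd}--\ref{empty}
hold for tree-shaped symbolic data structures, with the same operations and
assumptions. Under Assumption~\ref{as}, the bound of Theorem~\ref{exp} holds
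for these structures and every vtree.
\end{theorem}

\begin{proof}
A cut writes a vtree as $U[S]$, where $S$ is the subtree at the cut and the
\emph{context} $U$ is a tree with a hole. Given disjoint trees
$U_1[S_1],\dots,U_t[S_t]$, join $S_1,\dots,S_t$ into one tree $S^*$ and stack
the contexts above it, forming $U_t[\dots U_1[S^*]\dots]$. Keeping only the
leaves of $U_j$ and $S_j$ gives back $U_j[S_j]$, so composition into this
vtree is allowed. Swap siblings so that the branch towards the hole always
comes first. The leaves are then read in the order
$S_1,\dots,S_t,U_1,\dots,U_t$. The order of the subtrees and the order of the
contexts can be chosen independently.

A plain or counting link now has a vtree $U[S]$, with $X$ the leaves of $S$
and $Y$ those of $U$. In Lemma~\ref{wire}, join the copies of $S$ in the order
of the vertex blocks and stack the copies of $U$ in the order of the edge
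blocks. Each variable added for counting is a context with one leaf, stacked
at its place.

A universal link has a vtree $U[(S,S')]$, where $S$ and $S'$ are siblings and
$X,Y,Z$ are the leaves of $S,S',U$. In Lemma~\ref{wire}, join the copies of
$S$ and then those of $S'$ in the order of the blocks, and stack the contexts
above them. For all three kinds, every block is an interval of the leaves, as
Product requires.

For the power in Lemma~\ref{nolink}, and for the two copies in
Theorem~\ref{empty}, join the copies of $S$ into one subtree. Join the copies
of $S'$, if any, into its sibling, and stack the contexts. For
Theorem~\ref{obdd}, give $h$ the vtree $U[(S,S')]$, where $S'$ is a copy of
$S$. The proofs of the three bounds are otherwise unchanged.

For Theorem~\ref{exp}, take a lowest node with at least $n/3$ of the $x_i$ or
at least $n/3$ of the $y_j$ below it. It is not a leaf, so it has fewer than
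$2n/3$ of each kind below it. It thus separates at least $n^2/9$ pairs, and we
obtain an identity submatrix of order at least $2^{n/9}$.
\end{proof}

The smallest tree decision diagram (TDD) for $f$ has one node for each
distinct nonzero row at each cut \cite[Theorems 7 and 8]{TDD}, and hence size
$O(n\cdot\wid(f)^2)$. Under Assumption~\ref{as}, TDDs are therefore at most
polynomially larger than any tree-shaped symbolic data structure with
complement and totality. For structures with counting, the theorem bounds the
width of the tree tensor networks of \cite{CS}.

\subsection{Necessity of the Assumptions}\label{nec}

Each basic operation is needed in Theorem~\ref{empty}. Systems of linear
equations over $\mathbb F_2$ lack only Product, circuits lack only Emptiness,
and both express $x=y$ concisely. Renaming is also needed. OBDDs that read
their variables in the order $x_1,x_n,x_2,x_{n-1},\dots$ have Product,
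Emptiness and conjunction without renaming, and they recognize palindromes in
linear size.

We now show that the hardness of Clique is needed as well.

\begin{lemma}\label{tables}
If $\fpt=\wone$, there is a computable nondecreasing function $g$, with
$g(r)\geq r$, for which the following holds. Given an OBDD $B$ and $r$ truth
tables, each on at most $b$ of its variables, the satisfiability of their
conjunction can be decided in time $g(r)(2^b|B|)^{O(1)}$. If $\fpt=\cwone$,
the same holds for counting the satisfying assignments.
\end{lemma}

\begin{proof}
Call a variable \emph{marked} if it occurs in a table. Divide the order into
$r$ intervals, possibly empty, with at most $b$ marked variables each. We
build a weighted graph with one group of vertices for each interval and one
for each table.

A vertex for an interval is a triple $(p,\alpha,q)$. Here $p$ and $q$ are
nodes of $B$ at the levels where the interval begins and ends, and $\alpha$
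assigns its marked variables. For the first interval $p$ is the root, and for
the last $q$ is the accepting sink. The weight is the number of assignments to
the interval that extend $\alpha$ and lead from $p$ to $q$. It is computed by
counting paths, and vertices of weight $0$ are dropped. A vertex for a table
is one of its satisfying assignments and has weight $1$.

Join two vertices of different groups unless they disagree on a variable, or
belong to consecutive intervals and disagree on the node between them. The
number of satisfying assignments is the sum, over all $2r$-cliques, of the
product of the weights. In particular, it is positive if and only if there is
a $2r$-clique.

To compute the sum modulo a prime $\pi$, replace each vertex of weight $w$ by
$w\bmod\pi$ pairwise nonadjacent copies and count the $2r$-cliques. If $B$ has
$n$ variables, the first $n+1$ primes determine the sum.
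\end{proof}

\begin{theorem}\label{iff}
The conclusion of Theorem~\ref{empty} holds for all multiplicative symbolic
data structures if and only if $\fpt\neq\wone$. The conclusion of
Theorem~\ref{count} holds for all multiplicative symbolic data structures with
counting if and only if $\fpt\neq\cwone$.
\end{theorem}

\begin{proof}
The ``if'' parts have been proved. Suppose that one of the two equalities
holds, and take the corresponding $g$ from Lemma~\ref{tables}. Fix a machine
that writes $g(1),g(2),\dots$ in unary. Let $\gamma(\ell)$ be the number of
values it has completed after $\ell$ steps, or $1$ if there are none. Then
$\gamma$ is nondecreasing, unbounded and computable in time polynomial in
$\ell$, and $g(\gamma(\ell))\leq\ell+g(1)$. Let
$\lambda(\ell)=\lceil\ell/\gamma(\ell)\rceil$. We have $\lambda(\ell)=o(\ell)$
and, since $\gamma$ is nondecreasing,
$\lambda(\sum_j\ell_j)\leq\sum_j\lambda(\ell_j)$.

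A diagram consists of an OBDD, a list of $\ell$ equations of the form
$x_i=x_j$, and padding of length $2^{\lambda(\ell)}$. It denotes the
conjunction of the OBDD and the equations. Products need no equations.
Composition composes the OBDDs and concatenates the renamed lists. The length
of the new padding is at most the product of the old ones, so the structure is
multiplicative.

For emptiness or counting, group the equations into $\gamma(\ell)$ tables on
at most $2\lambda(\ell)$ variables each. The algorithm of Lemma~\ref{tables}
then runs in time polynomial in the length of the diagram. The equality of two
consecutive $\ell$-bit vectors has a diagram of length $2^{o(\ell)}$ and an
identity matrix of order $2^\ell$. So the conclusion in question fails.
\end{proof}

\begin{theorem}\label{conv}
If $\fpt=\wone$, there is a symbolic data structure with complement and
totality for which $\wid(f_d)$ is not bounded by any polynomial in $|d|$.
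\end{theorem}

\begin{proof}
Take $g$ from Lemma~\ref{tables}. Fix a computable sequence of integers with
$\sigma_j\geq j$, $2^{\sigma_j}\geq g(j^{3j})$, and
$\sigma_j\geq i^2\sigma_i$ for all $i<j$. A diagram of \emph{type} $(j,m)$,
where $1\leq m\leq j$, consists of:
\begin{itemize}
\item the numbers $j,m,\sigma_j$ and padding of length $2^{m^2\sigma_j}$;
\item a set of at most $mj\sigma_j$ marked variables;
\item an OBDD with any number of sinks, each sink $s$ carrying a truth table
$\psi_s$ on at most $m$ marked variables.
\end{itemize}
Its value on $x$ is $\psi_s(x)$, where $s$ is the sink reached by $x$. An
ordinary OBDD is a diagram of type $(1,1)$ with no marked variables, which
gives Product. Complement negates the tables. A diagram $d$ with $\ell$ marked
variables can be \emph{flattened} into an ordinary OBDD in time
$(2^\ell|d|)^{O(1)}$, by remembering their values.

\emph{Composition.} Let the operands have types $(i,m_1)$ and $(j,m_2)$ with
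$i\leq j$. If $i<j$, the first has at most $i^2\sigma_i\leq\sigma_j$ marked
variables. The padding of the second makes it polynomial to flatten the first,
and the product automaton has type $(j,m_2)$.

If $i=j$, let $m=m_1+m_2$. Since $m^2\leq2m_1^2+2m_2^2$, the number
$2^{m^2\sigma_j}$ is polynomial in the length of the input. If $m\leq j$, take
the product automaton, the union of the marked sets and the conjunctions of
the tables. The result has type $(j,m)$. If $m>j$, there are at most
$mj\sigma_j\leq m^2\sigma_j$ marked variables in all. We then flatten both
operands and return an ordinary OBDD.

\emph{Totality and emptiness.} We must decide whether some prefix $x$ has no
satisfying extension $y$. Consider each node $q$ at the cut. For each sink $s$
and each assignment $\beta$ satisfying $\psi_s$, test whether some $y$
consistent with $\beta$ leads from $q$ to $s$. If so, write the clause
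``$x$ is inconsistent with $\beta$''. A prefix that leads to $q$ has no
satisfying extension if and only if it satisfies all these clauses.

Each clause has at most $j$ variables, out of at most $j^2\sigma_j$ marked
ones. Divide the marked variables of the prefix into $j^3$ groups of size at
most $\lceil\sigma_j/j\rceil$. Each clause lies in the union of some $j$-tuple
of groups. The clauses can therefore be collected into $j^{3j}$ tables on at
most $\sigma_j+j\leq2\sigma_j$ variables each. Apply Lemma~\ref{tables} to
these tables and to the OBDD of the prefixes that lead to $q$. By the choice
of $\sigma_j$, the time is polynomial in $|d|$. Emptiness is the failure of
totality at cut $0$.

Finally, the index function with $j\sigma_j$ data bits has a diagram of type
$(j,1)$. The data bits are marked, the OBDD reads the address, and each sink
returns the addressed bit. The diagram has length $2^{O(\sigma_j)}$, while the
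function has width at least $2^{j\sigma_j}$.
\end{proof}

The optimality of OBDDs for all structures as in Theorem~\ref{obdd} thus lies
between two forms of the same conjecture. It follows from the nonuniform
statement (b), and it implies $\fpt\neq\wone$.

\section{Related Works}

The results and the proofs are connected to four lines of work.

\begin{enumerate}
\item Lower bounds for arbitrary representations. Compilability theory
\cite{CDLS} gives the worst-case bounds of \cite{FLS}, whose question is the
starting point of this paper. Those bounds need no efficient operations, and
so cover more structures than ours. They are superpolynomial, and concern sets
that encode hard problems. The comparison of representations by succinctness
and polynomial operations comes from \cite{DM}; see \cite{Zoo} for its present
state. Broadrick et al.\ \cite{Marg} show, under a complexity assumption, that
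known circuit formats do not capture all functions with tractable
marginalization. Theorem~\ref{count} gives a conditional positive answer to
the analogous question once Product and Composition are required.

\item Lower bounds for particular representations. Matrices at a cut are the
standard tool for OBDDs \cite{Bry91,Weg}, weighted automata \cite{Nis} and
decomposable circuits \cite{BCMS}. These bounds are unconditional and are
derived from the syntax of the format. Ours are conditional and are derived
from its algorithms. The averaging over shifts in Theorem~\ref{exp} is the
classical argument for shifted equality \cite{KN}. A loss of tractability for
one format that goes beyond low rank, the LIMDD, is shown in \cite{VCL}.

\item The target formats. The translation in Theorem~\ref{count} follows
Sch\"utzenberger's construction of a minimal weighted automaton \cite{Sch}.
The tractability of quantifiers that follow the order of an OBDD is studied in
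\cite{QBF}. The tree versions of the two formats are developed by Capelli et
al.\ \cite{TDD} and by de Colnet and Szeider \cite{CS}. Minimality in these
works is within the format.

\item Matrix parameters in hardness proofs. Groenland et al.\ \cite{GMNPR} use
identity submatrices, triangular submatrices and Kronecker powers to study
graph homomorphism problems of small cutwidth. Curticapean, Lindzey and
Nederlof \cite{CLN} invert a submatrix of full rank to carry information
through a counting reduction. These are the closest precedents for
Section~\ref{links}. The construction in Theorem~\ref{nobest} is due to
Barrington, Beigel and Rudich \cite{BBR}, and was applied to matrices by
Grolmusz \cite{Gro}. Grouping bits into vertices, as in Lemma~\ref{tables}, is
the usual passage from fixed-parameter to subexponential algorithms \cite{FG}.
\end{enumerate}

\end{document}
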